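# Closures of multi-step MIR inequalities and group cuts for mixed-integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study mixed-integer programs with rational equations and non-negative variables. We show that adding all two-step MIR inequalities, from all linear combinations of the rows, yields a rational polyhedron. The same holds for the $k$-step MIR inequalities for each $k$, and for all $k$ together. Each of these closures is defined by finitely many such inequalities, whose encoding length is bounded by a polynomial that does not depend on $k$. With $n$ integer variables, $n$ steps always suffice and are sometimes necessary. Finally, we show that polyhedrality does not extend to the class of all group cuts. We give a bounded mixed-integer program with three rows and four integer variables whose closure under the cyclic group cuts, again from all combinations of the rows, is not a polyhedron.

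**Keywords:** integer programming, mixed integer rounding, group cuts, closures

## 1 Introduction

Many general-purpose cutting planes are derived from one equation at a time. Let

$$P=\{(x,v)\in R^n\times R^{N-n} : Ax+Cv=d,\ \ x,v\ge 0\}$$

be the continuous relaxation of a mixed-integer program in which the $n\ge1$ variables $x$ must be integral. We assume throughout that the data are rational, and we scale them to be integral. A *base equation* $ax+cv=b$ is any real linear combination of the rows. It defines the relaxation

$$W=\{(x,v)\in Z^n\times R^{N-n} : ax+cv=b,\ \ x,v\ge0\}. \tag{1}$$

We call the valid inequalities of the sets $W$ *single-row cuts*.

The best known single-row cut is the mixed integer rounding (MIR) inequality. Dash and Günlük [7] introduced the two-step MIR inequalities, and Kianfar and Fathi [14] extended them to any number of steps. These families are related to facets of the cyclic group polyhedra of Gomory and Johnson [13], which give the much larger class of *group cuts*.

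Dash, Günlük and Goycoolea [9] studied computationally how much two-step MIR inequalities and group cuts add to MIR inequalities. They used formulation and tableau rows as base equations, and they restricted the two-step parameter to a range that they found reasonable in practice. The most that one round of such a method can achieve is the *closure* of the family, that is, the set of points of $P$ satisfying its cuts for all base equations and all parameters. Our aim is to decide whether finitely many base equations and parameters reach this limit.

For MIR inequalities they do. MIR cuts are equivalent to split cuts [15], and the split closure is a polyhedron by the theorem of Cook, Kannan and Schrijver [6]; see [10] for a direct proof. Polyhedrality is also known for mixing inequalities [8], for lattice-free sets of bounded max-facet-width [2], for multi-branch split sets [11] and for the two-halfspace closure [3]. For pure integer packing and covering problems, the closure under all aggregation cuts [4] is a polyhedron [12, 16]. We know of no earlier result of this kind for two or more MIR steps. The theorems of [2, 11] do not apply directly, as the region removed by a two-step MIR disjunction is in general neither convex nor a union of splits.

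We show that every multi-step MIR closure is a polyhedron with inequalities of polynomial size. We also show that the closure under all group cuts need not be a polyhedron, even when $P$ is bounded, and that the same is true of the closure under all single-row cuts.

The paper has four more sections. In Section 2, we describe multi-step MIR inequalities by chains of integral linear forms. In Section 3, we show that chains with small coefficients suffice, and we obtain the main result, Theorem 6. In Section 4, we show that the bound of $n$ steps in this theorem is tight. In Section 5, we prove the negative result for group cuts, Theorem 11.

### 1.1 Multi-step MIR inequalities

Consider a base equation and positive numbers $\alpha_1,\dots,\alpha_k$. Let $b_0=b$ and

$$b_j=b_{j-1}-\alpha_j\lfloor b_{j-1}/\alpha_j\rfloor,\qquad \tau_j=\lceil b_{j-1}/\alpha_j\rceil,\qquad T_j=\tau_{j+1}\cdots\tau_k,\qquad \rho=b_k,$$

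where $T_k=1$. The parameters are *admissible* if $\rho>0$ and $\tau_j\alpha_j\le\alpha_{j-1}$ for $j=2,\dots,k$. Define $f_{k+1}(u)=u$ and

$$f_j(u)=\rho T_j\lfloor u/\alpha_j\rfloor+\min\big\{\rho T_j,\ f_{j+1}(u-\alpha_j\lfloor u/\alpha_j\rfloor)\big\}.$$

For admissible parameters, the *$k$-step MIR inequality* is

$$\sum_i f_1(a_i)x_i+\sum_l\max\{c_l,0\}v_l\ \ge\ \rho\,\tau_1T_1. \tag{2}$$

This is the inequality of [14], written with nested minima. If $\alpha_1=1$, which can be arranged by scaling, then $k=1$ gives the MIR inequality and $k=2$ gives inequality (3) of [9].

Let $M^k$ be the set of points of $P$ that satisfy all inequalities (2) with at most $k$ steps, and let $M^\infty=\bigcap_kM^k$.

**Example 1** *For $2y+6z+v-v'=3$ and $(\alpha_1,\alpha_2)=(6,2)$, we have $\tau_1=1$, $\tau_2=2$ and $\rho=1$. Inequality (2) reads*

$$v+y+2z\ge2. \tag{3}$$

*It holds whenever $y,z$ are integers and $y,v,v'\ge0$, whatever the sign of $z$. Indeed, if $y+2z\le1$, then $z\le0$, and so*

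$$v\ \ge\ 3-2y-6z\ =\ (2-y-2z)+(1-y-2z)-2z\ \ge\ 2-y-2z.$$

## 2 Writing multi-step MIR inequalities as chain cuts

In this section we separate the discrete data in (2) from the continuous data. We homogenize with a variable $t$, which equals 1 on $P$, and let

$$L=\{(x,v,t)\in R^{N+1}: Ax+Cv=td\}.$$

A *form* is a linear function of $(x,v,t)$. It is *integral* if its coefficients are integers. We write $u_1,\dots,u_N$ for the coordinates of $(x,v)$.

A *chain* of length $k$ is a sequence $\pi_1,\dots,\pi_k$ of integral forms in $(x,t)$ such that

$$\pi_j=\tau_j\pi_{j-1}+y_j\qquad (j=2,\dots,k), \tag{4}$$

where $\tau_j$ is a positive integer and $y_j$ is a form in $x$ with coefficients in $\{0,\dots,\tau_j-1\}$. As before, we let $T_j=\tau_{j+1}\cdots\tau_k$. Then $\pi_j$ is obtained by rounding down the coefficients of $\pi_k/T_j$, and the coefficient of $t$ needs no rounding. Every non-empty subsequence of a chain is a chain.

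*Multipliers* for a chain consist of numbers $\rho,\lambda_1,\dots,\lambda_k\ge0$ and non-negative combinations $s,s'$ of $u_1,\dots,u_N$ such that

$$\rho\pi_k+\sum_{j=1}^k\lambda_j(\pi_j+t)+s-s'=0\quad\text{on }L. \tag{5}$$

The associated *chain cut* is

$$\rho\pi_k+s\ge0. \tag{6}$$

It holds at every point of $P$ with integral $x$. This is clear if $\pi_k\ge0$. Otherwise $\pi_j\le-1$ for all $j$, and (6) follows from (5).

To relate (2) and (6), we first express $f_1$ as a minimum.

**Lemma 2** *For admissible parameters and $u\in R$,*

$$f_1(u)=\min\Big\{\rho\sum_jT_jm_j+\sigma\ :\ \sum_j\alpha_jm_j+\sigma\ge u,\ \ m_1\in Z,\ \ m_2,\dots,m_k\in Z_+,\ \ \sigma\ge0\Big\}.$$

*The minimum is attained with $m_j\le\tau_j-1$ for all $j\ge2$.*

**Proof.** Let $g_j(u)$ be the minimum when only $m_j,\dots,m_k$ and $\sigma$ are used. Then $g_{k+1}(u)=\max\{u,0\}$ and

$$g_j(u)=\min_{m_j}\{\rho T_jm_j+g_{j+1}(u-\alpha_jm_j)\}.$$

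The function $g_{j+1}$ is non-decreasing and vanishes on $(-\infty,0]$. Suppose that it equals $f_{j+1}$ on $[0,\infty)$. Then

$$g_{j+1}(w+\alpha_j)\ge g_{j+1}(w)+\rho T_j\qquad\text{for } w\ge0.$$

For $j=k$ this holds because $\alpha_k>\rho$. For $j<k$ it holds because $\alpha_j\ge\tau_{j+1}\alpha_{j+1}$ and $f_{j+1}(w+\alpha_{j+1})=f_{j+1}(w)+\rho T_{j+1}$.

Therefore, if $u\ge0$ or $j=1$, it suffices to consider $m_j=\lfloor u/\alpha_j\rfloor$ and $m_j=\lfloor u/\alpha_j\rfloor+1$. This gives $g_j(u)=f_j(u)$, and the formula follows by induction. Finally, replacing $\tau_j$ units of $m_j$ by one unit of $m_{j-1}$ preserves feasibility and cost. ∎

The next lemma extends the correspondence between MIR and split cuts in [15].

**Lemma 3** *(i) Every $k$-step MIR inequality is a chain cut of length $k$. (ii) Every chain cut of length $k$ with $\rho,\lambda_k>0$ is implied by one $k$-step MIR inequality and non-negativity.*

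**Proof.** Given a chain, write $\pi_1=y_1-\tau_1t$, where $y_1$ is a form in $x$. Suppose that

$$\alpha_k=\rho+\lambda_k,\qquad \alpha_j=\tau_{j+1}\alpha_{j+1}+\lambda_j\ \ (j<k),\qquad b=\rho+\sum_j\alpha_j(\tau_j-1). \tag{7}$$

Substituting (4) gives the identities

$$\pi_k=\sum_jT_jy_j-\tau_1T_1t,\qquad \rho\pi_k+\sum_j\lambda_j(\pi_j+t)=\sum_j\alpha_jy_j-bt. \tag{8}$$

(i) Admissible parameters satisfy (7) with $\lambda\ge0$. For each $i$, let $m_{1i},\dots,m_{ki},\sigma_i$ attain the minimum in Lemma 2 for $u=a_i$, with $m_{ji}\le\tau_j-1$ for $j\ge2$. The forms $y_j=\sum_im_{ji}x_i$ define a chain. Let

$$s=\sum_i\sigma_ix_i+\sum_l\max\{c_l,0\}v_l,\qquad s'=\sum_j\alpha_jy_j+s-ax-cv.$$

Both forms have non-negative coefficients. By (8), equation (5) is the base equation and (6) is inequality (2).

(ii) Define $\alpha$ and $b$ by (7). For $j\ge1$ we have

$$0\ <\ \rho+\sum_{l>j}\alpha_l(\tau_l-1)\ =\ \alpha_j-\sum_{l\ge j}\lambda_l\ <\ \alpha_j.$$

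These numbers are therefore the remainders $b_j$. It follows that $\alpha$ is admissible and yields the given $\rho$ and $\tau_j$. By (5) and (8), the form $ax+cv=\sum_j\alpha_jy_j+s-s'$ defines a base equation with right-hand side $b$. By Lemma 2, no coefficient of (2) exceeds the corresponding coefficient of (6). The right-hand sides agree. ∎

We say that a cut *follows from* other cuts if, as a form on $L$, it is a non-negative combination of these cuts and of $u_1,\dots,u_N$.

Let $J$ and $J'$ be the supports of $s$ and $s'$. We call a chain cut *basic* if $\rho$ and all $\lambda_j$ are positive and the forms

$$u_l\ \ (l\in J),\qquad u_l\ \ (l\in J'),\qquad \pi_j+t\ \ (j=1,\dots,k) \tag{9}$$

are linearly independent on $L$. After scaling to $\rho=1$, the multipliers of a basic cut are determined by the chain, $J$ and $J'$.

**Lemma 4** *Every chain cut follows from basic cuts of subchains of length at most $n$.*

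**Proof.** We use induction on the length $k$. The multipliers form a pointed polyhedral cone and the cut depends linearly on them, so we may assume that they span an extreme ray.

If $\rho=0$ or $\lambda=0$, the cut equals $s$ or $s'$ on $L$, and we are done. If $\lambda_j=0$ for some $j<k$, we delete $\pi_j$. If $\lambda_k=0$, we write the cut as $\rho\tau_k\pi_{k-1}+(s+\rho y_k)$ and delete $\pi_k$. In both cases the induction hypothesis applies.

Now let $\rho$ and all $\lambda_j$ be positive. By extremality, (5) is up to scaling the only linear relation on $L$ among $\pi_k$ and the forms (9). As it involves $\pi_k$, the cut is basic.

Suppose that $k>n$. Then the $k+1$ forms $\pi_k,\pi_1+t,\dots,\pi_k+t$ in $n+1$ variables satisfy a linear relation identically. This relation must be (5), so $\rho\pi_k+\sum_j\lambda_j(\pi_j+t)$ is the zero form. However, the coefficients of $t$ in $\pi_1,\dots,\pi_k$ are either all non-negative or all at most $-1$. The coefficient of $t$ in the sum is positive in the first case and negative in the second, a contradiction. ∎

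## 3 Reducing the coefficients of a chain

Each chain has finitely many basic cuts up to scaling, so it remains to bound the chains. We reduce one form at a time, beginning with $\pi_1$. The first stage is a version of the reduction of multipliers used by Schrijver [17] for Chvátal–Gomory cuts and by Dash, Günlük and Lodi [10] for MIR cuts. In those arguments the part that is subtracted is valid for $P$. In our later stages it need not be, but it is a cut of the part of the chain that has already been reduced.

We use a standard decomposition (see [18, Chapters 16 and 17]). Let $Bw\ge\beta$ be an integral system in $p$ unknowns whose entries have absolute value at most $G$, where $G\ge1$. Then every integral solution can be written as

$$w=w'+\hat w,\qquad Bw'\ge\beta,\quad B\hat w\ge0,\quad \|w'\|_\infty\le(p+1)\big((p+1)G\big)^{p+1}, \tag{10}$$

with $w'$ and $\hat w$ integral. To see this, note that the cone $\{(w,\theta):Bw\ge\beta\theta,\ \theta\ge0\}$ has integral generators with entries bounded by $((p+1)G)^{p+1}$. Write $(w,1)$ as a non-negative combination of at most $p+1$ of them, and let $\hat w$ collect the integer parts of the weights of those with $\theta=0$.

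Let $\Delta\ge1$ be the largest absolute value of a subdeterminant of $(A,C,d)$, counting the empty determinant as 1. Put

$$H=(N+1)^{N+2}\Delta,\qquad D=(n+2)\big((n+2)(3H)^n\big)^{n+2}.$$

We call a chain *small* if all coefficients of its forms have absolute value at most $2D^n$. Notice that $\log(2D^n)=O(n^3(N\log(N+1)+\log\Delta))$.

**Lemma 5** *Every basic chain cut of length $k\le n$ follows from cuts of small chains of length at most $k$.*

**Proof.** Fix the supports $J,J'$ of the given cut. Let $K_i$ be the cone of forms on $L$ generated by

$$-u_l\ \ (l\in J),\qquad u_l\ \ (l\in J'),\qquad -(\pi_j+t)\ \ (j<i),$$

and let $Z_i\subseteq L$ be the subspace on which these generators vanish. The independence of (9) means that the generators of $K_1$ are independent and that, for each $i$, the form $\pi_i+t$ is not identically zero on $Z_i$. Each $f\in K_i$ thus has a unique representation by the generators. We denote by $-s(f)$ the part that uses the $-u_l$ with $l\in J$. The map $s(\cdot)$ is linear.

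Define

$$e_i=\rho\pi_k+\sum_{j\ge i}\lambda_j(\pi_j+t).$$

Equation (5) says that $e_i\in K_i$ and $s=s(e_i)$.

For a form $\pi$ in $(x,t)$, consider the convex cone

$$E(\pi)=\{\alpha(\pi+\varepsilon)\ :\ \alpha\ge0,\ \ \varepsilon\text{ a form in }(x,t)\text{ with coefficients in }[0,1]\}.$$

It contains $\pi$ and $\pi+t$, and (4) gives $E(\pi_j)\subseteq E(\pi_{j-1})$. Expanding $e_i$ by (4), we obtain

$$e_i=\alpha_i(\pi_i+\varepsilon_i),\qquad \alpha_i=\rho T_i+\sum_{j\ge i}\lambda_jT_i/T_j\ >\ \rho T_i>0, \tag{11}$$

where $\varepsilon_i$ has coefficients in $[0,1]$.

We now modify the chain and its multipliers in stages $i=1,\dots,k$. Stage $i$ leaves $\pi_1,\dots,\pi_{i-1}$ and $\rho,\lambda_i,\dots,\lambda_k$ unchanged. It preserves the independence of (9), and it keeps the supports of $s,s'$ inside $J,J'$. At the start of stage $i$ we have a finite set $R_i\subseteq L$ of integral test vectors with the following properties.

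a. Each $r\in R_i$ satisfies $\|r\|_1\le(3H)^i$ and, if $i>1$, also $|\pi_{i-1}(r)|\le(3H)^i$.

b. Each form in $K_i$ is non-negative on $R_i$.

c. If a form $f$ is non-negative on $R_i$, and either $i=1$ or $f\in E(\pi_{i-1})$, then $f\in K_i$.

For $R_1$ we take integral generators of the cone

$$\{r\in L: u_l(r)\le0\ (l\in J),\ \ u_l(r)\ge0\ (l\in J')\}.$$

By Cramer's rule they can be chosen with entries bounded by $\Delta$. Properties (b) and (c) follow from Farkas' lemma.

*Reducing $\pi_i$.* By (b) and (11), the integral form $\pi=\pi_i$ satisfies

$$\pi(r)\ge\lceil-\varepsilon_i(r)\rceil\qquad(r\in R_i). \tag{12}$$

If $i=1$, we regard (12) as a system in the coefficients of $\pi$. If $i>1$, we substitute $\pi=\tau\pi_{i-1}+y$, take $\tau$ and the coefficients of $y$ as unknowns, and require each coefficient of $y$ to lie between $0$ and $\tau-1$. In either case there are $n+1$ unknowns, and by (a) the entries of the system are bounded by $(3H)^n$.

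From (10) we get $\pi_i=\pi'+\delta$. Here $\pi'$ is a solution whose unknowns are bounded by $D$, and $\delta$ is non-negative on $R_i$. If $i>1$, then $\delta=\hat\tau\pi_{i-1}+\hat y$, where the coefficients of $\hat y$ lie in $[0,\hat\tau]$. In that case $\delta\in E(\pi_{i-1})$, and also $\pi'+\varepsilon_i\in E(\pi')\subseteq E(\pi_{i-1})$. Therefore, for every $i$, property (c) and (12) give

$$\delta\in K_i,\qquad e':=\alpha_i(\pi'+\varepsilon_i)=e_i-\alpha_i\delta\in K_i.$$

Replace $\pi_j$ by $\pi_j-(T_i/T_j)\delta$ for all $j\ge i$. The result is a chain with the same $\tau_j,y_j$ for $j>i$, and its form $e_i$ is $e'$. The representation of $e'$ in $K_i$ supplies new multipliers $\lambda_1,\dots,\lambda_{i-1},s,s'$. Since $\delta$ vanishes on $Z_i$, the subspaces $Z_j$ and the restriction of each $\pi_j$ to $Z_j$ do not change. Hence (9) remains independent.

The old cut minus the new cut is

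$$\rho T_i\delta+\alpha_is(\delta)=\rho T_i\big(\delta+s(\delta)\big)+(\alpha_i-\rho T_i)\,s(\delta).$$

The last term has non-negative coefficients by (11). If $i=1$, then $\delta+s(\delta)$ equals a non-negative combination of the $u_l$ on $L$. If $i>1$, then

$$\delta+s(\delta)=\hat\tau\pi_{i-1}+\big(\hat y+s(\delta)\big)$$

is a cut of the chain $\pi_1,\dots,\pi_{i-1}$, because the representation of $\delta$ in $K_i$ is an equation of type (5). So the old cut follows from the new cut and, if $i>1$, one cut of this shorter chain. From now on we work with the new chain. It satisfies (11) at index $i$ with the same $\alpha_i$ and $\varepsilon_i$.

*Finding a short vector in $Z_i$.* Let $B_i$ be the integral matrix whose rows are a row basis of $(A,C,-d)$, the $u_l$ for $l\in J\cup J'$, and the $\pi_j+t$ for $j<i$. It has full row rank and kernel $Z_i$. Write $\mathrm{vol}(B_i)=\sqrt{\det B_iB_i^T}$.

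The Cauchy–Binet formula gives $\mathrm{vol}(B_1)\le2^{(N+1)/2}\Delta$. For $j\le i$, the form $\pi_j+\varepsilon_j$ from stage $j$ lies in $K_j$, and so

$$\pi_j+t=t-\varepsilon_j\quad\text{on }Z_j. \tag{13}$$

The coefficients of $t-\varepsilon_j$ lie in $[-1,1]$. Thus $\pi_j+t$ is within distance $\sqrt{n+1}$ of the row space of $B_j$, and

$$\mathrm{vol}(B_i)\le2^{(N+1)/2}(n+1)^{n/2}\Delta\le H/(N+1).$$

This also bounds all maximal minors of $B_i$. By Cramer's rule, $Z_i$ is spanned by integral vectors of 1-norm at most $H$. Up to sign, one of them is a vector $z$ with $m:=(\pi_i+t)(z)>0$. By (13), $m\le H$ and $|\pi_i(z)|\le H$.

*Updating the test vectors.* If $i<k$, let

$$R_{i+1}=\{-z\}\ \cup\ \big\{\,mr-(\pi_i+t)(r)\,z\ :\ r\in R_i,\ \ |\pi_i(r)|\le\|r\|_1\big\}.$$

Discarding the vectors on which $\pi_i$ is large is what keeps the bound polynomial as $k$ grows.

The vector obtained from $r$ has 1-norm at most $3H\|r\|_1$, and $\pi_i+t$ vanishes on it. This gives (a). Property (b) holds because the generators of $K_i$ vanish on $z$, while $-(\pi_i+t)$ takes only the values $0$ and $m$ on $R_{i+1}$.

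For (c), let $f\in E(\pi_i)$ be non-negative on $R_{i+1}$. Put $\lambda=-f(z)/m\ge0$ and $f'=f+\lambda(\pi_i+t)$, so that $f'\in E(\pi_i)$. If $r\in R_i$ was kept, then

$$mf'(r)=f\big(mr-(\pi_i+t)(r)\,z\big)\ge0.$$

If $r$ was discarded, then $|\pi_i(r)|>\|r\|_1$. Since $(\pi_i+\varepsilon_i)(r)\ge0$, this forces $\pi_i(r)>\|r\|_1$, and so every form in $E(\pi_i)$ is non-negative at $r$. Thus $f'$ is non-negative on $R_i$. Property (c) at stage $i$ gives $f'\in K_i$, and hence $f\in K_{i+1}$.

After stage $k$, the coefficients of $\pi_1$ and the numbers $\tau_2,\dots,\tau_k$ are bounded by $D$. As $\|\pi_j\|_\infty+1\le\tau_j(\|\pi_{j-1}\|_\infty+1)$, the final chain is small. The shorter chains used along the way are initial segments of it. ∎

Combining these lemmas, we obtain the main result.

**Theorem 6** *Let $P$ have rational data and $n\ge1$ integer variables, and let $k\in\{1,2,\dots,\infty\}$. Then $M^k$ is a rational polyhedron. It is obtained from $P$ by adding finitely many MIR inequalities with at most $\min\{k,n\}$ steps. The encoding length of each of these inequalities, of its base equation and of its parameters is bounded by a polynomial in the encoding length of $(A,C,d)$, independently of $k$. In particular, $M^\infty=M^n$.*

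**Proof.** Let $\mathcal B$ be the finite set of basic cuts with $\rho=1$ whose chains are small and have length at most $\min\{k,n\}$. Take an inequality (2) with at most $k$ steps. Applying Lemma 3(i), Lemma 4, Lemma 5 and Lemma 4 again, we see that it follows from $\mathcal B$. By Lemma 3(ii), each member of $\mathcal B$ is implied on $P$ by one MIR inequality with at most $\min\{k,n\}$ steps. These inequalities therefore define $M^k$.

The multipliers of a member of $\mathcal B$ are the unique solution of the linear system (5) with given supports. The data of this system have polynomial length, and so do the multipliers. The parameters (7), the base equation constructed in Lemma 3(ii), and the coefficients of (2) can be computed from them in polynomial time. ∎

**Corollary 7** *Given rational $(A,C,d)$, a rational point of $P$ and $k\in\{1,2,\dots,\infty\}$, the problem of deciding whether the point violates an MIR inequality with at most $k$ steps is in NP.*

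For $k=2$, Theorem 6 gives an exact counterpart to the practice in [9] of ignoring small values of the two-step parameter. When all base equations are available, values of $\tau_2$ above $2D^n$ contribute nothing. We note that the number of inequalities in our description can be exponential, so the theorem does not give a polynomial time separation algorithm.

## 4 Number of steps

We next show that the equality $M^\infty=M^n$ cannot be improved, even for a single row.

**Theorem 8** *For every $n\ge2$ there is a rational set $P$ with one row, $n$ integer variables and two continuous variables such that $M^{n-1}\ne M^n$.*

**Proof.** We set $t=1$. Consider the chain $\pi_1=x_1-2$, $\pi_j=2\pi_{j-1}+x_j$. Let $\ell=-\sum_{j=1}^n(\pi_j+1)$ and

$$P=\{(x,v)\ge0:\ \pi_n-\ell+v_1-v_2=0\}.$$

Then $h:=\pi_n+v_1\ge0$ is a chain cut, and it is valid for $M^n$ by Lemma 3. For fixed $x\ge0$, the minimum of $h$ over $P$ is $\phi(x)=\max\{\pi_n(x),\ell(x)\}$.

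Let $p=(1,\dots,1)$, and let $q_j=(1,\dots,1,2,0,\dots,0)$ with the 2 in position $j$. Then

$$\pi_n(p)=-1,\quad \ell(p)=0,\qquad \pi_n(q_j)=0,\quad \ell(q_j)=-(n-j+1).$$

Thus $\phi$ vanishes at the $n+1$ affinely independent integral points $p,q_1,\dots,q_n$, and it is negative at $(p+q_n)/2$.

Suppose that $h\ge0$ is valid for $M^{n-1}$. This polyhedron has dimension $n+1$, so $h\ge0$ defines a facet of it, and this inequality is not valid for $P$. By the proof of Theorem 6, $h$ coincides on $P$ with a basic cut of a chain $\pi'_1,\dots,\pi'_k$, where $k<n$. By (5), the affine functions

$$\rho\pi'_k\qquad\text{and}\qquad\ell'=-\sum_j\lambda_j(\pi'_j+1)$$

are both at most $\phi$ on $R^n_+$. Consequently, at each of $p,q_1,\dots,q_n$, either $\pi'_k=0$ or $\pi'_1=\dots=\pi'_k=-1$.

The point $p$ is interior to the orthant and $\phi=\ell$ near $p$. So an affine minorant of $\phi$ that vanishes at $p$ equals $\ell$. If $\pi'_k(p)=0$, then $\rho\pi'_k=\ell$. This forces $\ell(q_j)=-\rho$ for all $j$, which is false.

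Hence $\pi'_k(p)=-1$ and $\ell'=\ell$. Since $\ell(q_j)\neq0$, we get $\pi'_k(q_j)=0$ for all $j$, and therefore

$$\pi'_k=\pi_n=\sum_j2^{n-j}x_j-2^n.$$

Each $\pi'_j$ is obtained by dividing $\pi_n$ by a divisor of $2^n$ and rounding down. It is therefore one of $\pi_1,\dots,\pi_n$ or the constant $-1$. The functions $\pi_j+1$ are linearly independent and $\ell$ involves all $n$ of them. So $\ell'=\ell$ requires $k\ge n$, a contradiction. ∎

## 5 The closure of group cuts

It is natural to ask whether Theorem 6 is a special case of a theorem about all single-row cuts. We will show that it is not.

Given a rational base equation, a *group cut* is an inequality valid for all $(x,v)\ge0$ with $x$ integral and $ax+cv-b\in Z$. Up to non-negativity and domination, these are the cuts obtained from the mixed-integer master cyclic group polyhedra; see [13] and [9, Section 5]. As in (1), the only bounds kept in the relaxation are the non-negativity constraints.

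Our example has integer variables $x_1,\dots,x_4$ and continuous variables $v_1,\dots,v_5$. We use the abbreviations

$$y=x_1-x_4,\qquad z=x_2-x_4,\qquad g=2y-x_3,\qquad w=v_3+v_4.$$

Let $P^*$ be the polytope of non-negative solutions of

$$2y+6z+v_1-v_2=3,\qquad g+v_3-v_4=0,\qquad \sum_ix_i+\sum_lv_l=100. \tag{14}$$

On the face $w=0$ we have $y=x_3/2\ge0$, so inequality (3) holds for the mixed-integer points there. We will see that group cuts imply (3) on this face, but that no extension of (3) to $P^*$ is a limit of single-row cuts.

### 5.1 Obtaining the two-step inequality on a face

The next proof uses two classical devices. One is the aggregation of equations with a large multiplier [5]. The other is the embedding of a knapsack problem in a large cyclic group; see [1].

**Lemma 9** *If a point of $P^*$ with $w=0$ satisfies all group cuts, then it satisfies $v_1+y+2z\ge2$.*

**Proof.** Fix $\epsilon>0$ and an integer $\mu>24/\epsilon+15$. We claim that

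$$2v_1+v_2+x_3/2+\epsilon\sum_ix_i+2\mu w\ge3 \tag{15}$$

is a group cut. The first row of (14) plus $\mu$ times the second row is

$$\mu g+\big(2y+6z+v-v'-3\big)=0,\qquad\text{where } v=v_1+\mu v_3,\quad v'=v_2+\mu v_4. \tag{16}$$

At a non-negative point that violates (15), we have $\sum_ix_i<3/\epsilon$, and the term in parentheses has absolute value less than $\mu$. The left-hand side of (16) is therefore bounded on such points. Divide (16) by an integer larger than this bound, and use the result as the base equation.

Suppose that a point of its group relaxation violates (15). Then it satisfies (16) exactly. As $g$ is an integer, it follows that $g=0$. Hence $y=x_3/2\ge0$ and $2y+6z+v-v'=3$. By Example 1,

$$2v+v'+y-3=3(v+y+2z-2)\ge0,$$

which implies (15). This contradiction proves the claim.

For a point of $P^*$ with $w=0$, letting $\epsilon\to0$ in (15) gives $2v_1+v_2+y\ge3$. By the first row of (14), this is the stated inequality. ∎

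### 5.2 Extending the inequality

Let $\phi_1=y+2z-2$ and $\phi_2=1-y-4z$.

**Lemma 10** *For all $m_1,m_2\in R$, there is a point $x\in Z^4_+$ at which both $\phi_1+m_1g$ and $\phi_2+m_2g$ are negative.*

**Proof.** Every triple $(y,z,x_3)\in Z^2\times Z_+$ comes from a point of $Z^4_+$, as $x_4$ can be taken large. Put $\theta=m_1+1/2$. The inequality $\phi_1+m_1g<0$ reads

$$z+\theta y<1+(2\theta-1)x_3/4.$$

In each of the following cases, it holds at the two triples listed.

| Case | Two triples $(y,z,x_3)$ | Midpoint | $\phi_2$ at midpoint |
|---|---|---|---|
| $\theta\notin Z$ | $(1,\lceil-\theta\rceil,0)$ and $(-1,\lceil\theta\rceil,0)$ | $(0,\frac12,0)$ | $-1$ |
| $\theta$ even | $(1,\frac\theta2,3)$ and $(2,-\frac\theta2,3)$ | $(\frac32,0,3)$ | $-\frac12$ |
| $\theta$ odd | $(0,\frac{1+\theta}2,1)$ and $(1,\frac{1-\theta}2,1)$ | $(\frac12,\frac12,1)$ | $-\frac32$ |

Each midpoint has $g=0$, so $\phi_2+m_2g$ is negative there. It is then negative at one of the two triples. ∎

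**Theorem 11** *Let $\mathcal F$ be any family of single-row cuts for (14) that contains all group cuts. The set $S$ of points of $P^*$ that satisfy $\mathcal F$ is not a polyhedron.*

**Proof.** We work in the six-dimensional affine space defined by (14), with coordinates $(x,v_1,w)$. The set $S$ is full-dimensional there. Indeed, it contains the feasible points whose $x$ is zero or a unit vector, and for each such $x$ the pair $(v_1,w)$ ranges over a two-dimensional set.

Given $x$, let $\bar x$ be the point with $v_1=\max\{3-2y-6z,0\}$ and $w=|g|$. Let $h_0=v_1+\phi_1$, so that $h_0(\bar x)=\max\{\phi_1(x),\phi_2(x)\}$. Consider

$$p_1=(3,1,4,1),\quad p_2=(2,1,2,1),\quad p_3=(1,2,0,1),\quad p_4=(4,2,4,2).$$

The points $\bar p_i$ are feasible and affinely independent, and they span the affine space $h_0=g=w=0$. We have $(\phi_1,\phi_2)=(0,-1)$ at $p_1$ and $(\phi_1,\phi_2)=(-1,0)$ at $p_2$. Also, $\bar x\in P^*$ for all $x$ near the segment $[p_1,p_2]$.

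Suppose that $S$ is a polyhedron, and let $q$ be the barycenter of the four points $\bar p_i$. By Lemma 9, any decrease of the coordinate $v_1$ takes $q$ out of $S$. So some facet-defining inequality $h\ge0$ of $S$ is tight at $q$ and has a positive coefficient on $v_1$. It is tight at every $\bar p_i$. After scaling,

$$h=h_0+mg+m'w$$

for some $m,m'\in R$.

Take points outside $S$ that converge to a relative interior point of this facet. Each violates a single-row cut $h_\nu\ge0$ that is valid for $S$, where we count the non-negativity constraints as single-row cuts. After normalization, a subsequence of these affine functions converges to a non-zero function that is non-negative on $S$ and vanishes at the chosen point. This limit is a positive multiple of $h$. We may therefore assume that $h_\nu\to h$.

Write $h_\nu$ as $\beta x+\gamma v-\beta_0$, where $\beta x+\gamma v\ge\beta_0$ is valid for the set $W$ of a base equation $ax+cv=b$. Define

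$$\psi(r)=\inf\{\gamma v:cv=r,\ v\ge0\},\qquad F_\nu(x)=\beta x-\beta_0+\psi(b-ax).$$

Then $F_\nu\ge0$ on $Z^4_+$, and $F_\nu(x)\le h_\nu(\bar x)$ near $[p_1,p_2]$. In particular $F_\nu$ is finite at $p_1$ and $p_2$. By linear programming duality, $\psi$ is convex and positively homogeneous, and it never takes the value $-\infty$.

At the midpoint $p$ of $[p_1,p_2]$ we have $h(\bar p)=-1/2$. So $F_\nu(p)<0$ for large $\nu$, and $F_\nu$ is not affine on the segment. It follows that $b-ap_1$ and $b-ap_2$ are non-zero and have opposite signs. Thus $\psi$ is finite and linear on each half-line, and

$$F_\nu=\max\{\ell_1^\nu,\ell_2^\nu\},\qquad \ell_i^\nu(p_i)=F_\nu(p_i)\ge0,$$

for affine functions $\ell_1^\nu,\ell_2^\nu$ of $x$.

On a fixed ball around $p_i$, the functions $\ell_i^\nu$ are uniformly bounded above, and they are non-negative at the center. Their coefficients are therefore bounded. Passing to a subsequence, let $\ell_i^\nu\to\ell_i$. Then

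$$\max\{\ell_1,\ell_2\}\ge0\quad\text{on }Z^4_+. \tag{17}$$

Near $p_i$ in the hyperplane $g=0$, we have $\ell_i(x)\le h(\bar x)=\phi_i(x)$, with equality at $p_i$. So $\ell_i=\phi_i$ on this hyperplane, that is, $\ell_i=\phi_i+m_ig$ for some $m_i\in R$. Now (17) contradicts Lemma 10. ∎

For one rational base equation, the convex hulls of $W$ and of its group relaxation are polyhedra. Theorem 11 therefore shows that no finite list of rational base equations gives the full strength of the group cuts for (14), even if every group cut of each equation is added. By Theorem 6, a finite list does suffice for the multi-step MIR inequalities of every rational program of the form considered here.
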